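# The cost of ignoring the time axis in nonparametric function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear regression of a response curve on scalar predictors. The deep network estimator of Takeshita and Terada takes time as one of its inputs. Many other methods, including kernel smoothers, forests and networks fitted to principal component scores, use the curves only through their inner products. We call such estimators *time-blind* and determine how much they lose. Let $\lambda_k$ be the squared singular values of the regression surface. At each individual surface, every time-blind estimator has risk at least of order $\sum_k\min(\lambda_k,1/n)$ under some Gaussian error of bounded variance. Conversely, we construct a time-blind estimator whose risk is at most this sum plus the oracle bound for a separate regression at each time, up to logarithmic factors. For bounded anisotropic Besov classes, these results give the minimax exponent of time-blind estimation and the exact region in which it is suboptimal. We also show that regressing principal component scores one at a time can lose a further power of the sample size.

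## 1. Introduction

A response curve can be viewed as a collection of measurements indexed by time, or as a single point of a Hilbert space. Both views are standard in functional data analysis (Ramsay and Silverman, 2005). They lead to different estimators in the function-on-scalar (FOS) model

$$Y(t)=f^\circ(X_1,\dots,X_d,t)+\xi(t),\qquad t\in[0,1].$$

Takeshita and Terada (2025) adopt the first view. Their FOS-DNN estimator is a ReLU network with input $(X,t)$. They assume that $f^\circ$ lies in an anisotropic Besov space in $(x,t)$ jointly, so the predictor values at which $f^\circ$ is irregular may change over time. They obtain the rate $n^{-2\tilde\beta/(2\tilde\beta+1)}\log^3n$, where $\tilde\beta$ aggregates the smoothness in all $d+1$ directions. The exponent is that of scalar regression on the same space (Suzuki and Nitanda, 2021; Yang and Fan, 2026).

Many other methods adopt the second view. Examples are kernel smoothing, Fréchet regression in the $L^2$ metric (Petersen and Müller, 2019), trees that split on $L^2$ distances, and regression of principal component scores (Chiou, Müller and Wang, 2004), including by neural networks (Wu, Beaulac and Cao, 2023). Several of these are nonlinear, so lower bounds for linear estimators (Donoho and Johnstone, 1998) do not apply to them. However, all of them compute their weights without knowing which directions of $L^2([0,1])$ correspond to points in time. We ask what this knowledge is worth.

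Two lines of work are close to this question. First, reduced-rank nonparametric regression exploits spectral structure in the response to bound the risk of particular estimators (Foygel et al., 2012; Koudstaal et al., 2019; Brogat-Motte et al., 2022). Second, algorithms invariant under rotations of the *predictors* are known to be inefficient for sparse linear targets (Ng, 2004; Warmuth et al., 2024). We are not aware of a minimax theory for estimators that are equivariant under rotations of a functional *response*.

We obtain three results.

1. The cost of ignoring the time axis is $\sum_k\min(\lambda_k,1/n)$. The lower bound adapts the equivariant Cramér–Rao method of Wahl (2021). The upper bound is our main construction. It fits a surrogate time axis to the Gram matrix of the curves and needs no smoothness or design assumption.
2. We find the time-blind minimax rate, up to logarithms, over the whole range of Besov parameters considered by Takeshita and Terada. For errors with bounded pointwise variance, it is always faster than their rate. In an explicit region it is slower than the unrestricted rate, and no preliminary basis expansion removes the gap.
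3. Suppose the surface is spatially inhomogeneous and smoother in time than in the predictors. Then separate regression of principal component scores is slower than the time-blind optimum, even if the components are known.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. Section 5 discusses what remains open. The proofs are in Appendix A.

**Notation.** Let $H=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The orthogonal projection onto a closed subspace $V$ is $\Pi_V$. We identify a surface $f$ with the $H$-valued map $x\mapsto f(x,\cdot)$ and write $f_u(x)=\langle f(x),u\rangle$. For real-valued or $H$-valued $h$, put $\|h\|^2=\int|h|^2dP_X$ and $\|h\|_n^2=n^{-1}\sum_i|h(X_i)|^2$. We also use $\|\cdot\|_n$ and its inner product on $\mathbb R^n$ and $H^n$. Population and sample averages of a real function $h$ are $P_Xh$ and $P_nh$, and $\|\cdot\|_p$ is the Lebesgue $L^p$ norm. The symbols $\lesssim$ and $\approx$ denote one-sided and two-sided bounds up to constants independent of $n$.

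## 2. Time-blind estimators

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=f^\circ(X)+\xi$. Here $X\sim P_X$ takes values in $[0,1]^d$, and $\|f^\circ\|_\infty\le F$ with $F\ge1$. The error is a centered continuous process, independent of $X$, with covariance operator $\Gamma$. For fixed $\sigma>0$ and $\kappa\ge1$, let $\mathcal E$ be the class of error laws satisfying

$$\sup_t\mathbb E\,\xi(t)^2\le\sigma^2,\qquad \mathbb E\,e^{\langle\xi,u\rangle}\le e^{\kappa^2\langle\Gamma u,u\rangle/2}\quad(u\in H).\tag{1}$$

This class contains every centered continuous Gaussian process with variance at most $\sigma^2$. Condition (1) is stronger than the error condition of Takeshita and Terada. The risk is $R(\hat f,f^\circ)=\mathbb E\|\hat f-f^\circ\|^2$.

**Definition 2.1.** An estimator is *time-blind* if

$$\hat f(x,\cdot)=\sum_{i=1}^nw_i(x)Y_i,$$

where the weights are measurable functions of $x$, the predictors, the Gram matrix $(\langle Y_i,Y_j\rangle)_{i,j}$, and possibly an independent randomization. For a nonrandom closed subspace $V\subset H$, an estimator is *time-blind after projection onto $V$* if it is a time-blind rule applied to $(X_i,\Pi_VY_i)_{i\le n}$.

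The second notion allows a preliminary expansion in splines or any other basis. Every regression of empirical principal component scores is time-blind, provided the components are chosen from the Gram matrix.

Our estimator is built from a finite dictionary $\mathcal G$ of measurable functions $g:[0,1]^d\to[-F,F]$. Each $g$ has a complexity $\ell(g)$, and we require

$$\ell(g)\le n,\qquad\sum_{g\in\mathcal G}e^{-\ell(g)}\le1/n.\tag{2}$$

A *surrogate time axis* is a family $\tau=(\pi_g,u_g)_{g\in\mathcal G}$, where $\pi$ is a probability vector and the $u_g\in H$ satisfy

$$\sum_g\pi_g\langle y,u_g\rangle^2\le|y|^2\qquad(y\in H).\tag{3}$$

It defines the surface $f_\tau(x)=\sum_g\pi_g\,g(x)\,u_g$.

For example, a partition $(I_g)$ of $[0,1]$ gives a surrogate axis in which $\pi_g$ is the measure of $I_g$ and $u_g=1_{I_g}/\pi_g$. In that case $f_\tau(x,t)=g(x)$ for $t\in I_g$. Condition (3) retains a property of partitions that can be expressed through inner products alone.

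Put $\hat v(u)=n^{-1}\sum_i\langle Y_i,u\rangle^2$. For a constant $\Lambda>0$, define

$$\begin{aligned}
\operatorname{pen}(\tau)&=\frac1n\sum_g\pi_g\Big\{\ell(g)\big(1+\hat v(u_g)\big)+|u_g|^2\log^3n\Big\},\\
\operatorname{crit}(\tau)&=\sum_g\pi_g\|g\|_n^2-2\langle Y,f_\tau\rangle_n+\Lambda\operatorname{pen}(\tau).
\end{aligned}$$

The proposed estimator is $\hat f_n=f_{\hat\tau}$, where $\hat\tau$ minimizes $\operatorname{crit}$.

Projecting each $u_g$ onto the span of the $Y_i$ preserves (3) and does not increase the criterion. In the variables $(\pi_g,\sqrt{\pi_g}u_g)$, we then minimize a continuous function on a compact set. At a minimum, the second variable vanishes whenever the first does. This problem is determined by the predictors and the Gram matrix, and we select a minimizer as a measurable function of them. Hence $\hat f_n$ is time-blind.

As a benchmark that does use time, we take the complexity-regularized estimator of Barron (1991) at each $t$:

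$$\tilde f_n(\cdot,t)\in\operatorname*{argmin}_{g\in\mathcal G}\Big\{\frac1n\sum_i\big(Y_i(t)-g(X_i)\big)^2+\frac{\Lambda\ell(g)}n\Big\}.$$

For Besov classes we use the following *network dictionary*. Let $\bar\Phi_F(L,W,S,B)$ consist of the ReLU networks with input $x$, depth $L$, width $W$ and at most $S$ nonzero parameters bounded by $B$, clipped to $[-F,F]$. For $m\ge1$, let $\mathcal G_m$ be a minimal $1/n$-net of this class in the supremum norm, with

$$L=\lceil C_0\log n\rceil,\qquad W=S=5mL,\qquad B=n^{C_0}.$$

The logarithm of the $\epsilon$-covering number is $O(SL\log(LWB/\epsilon))$ (Suzuki and Nitanda, 2021). Give the elements of $\mathcal G_m$ the complexity $C_1m\log^3n$, and retain those $m$ for which this is at most $n$. Then (2) holds if $C_1$ is large enough.

## 3. Theoretical properties of time-blind estimators

Let $\lambda_1(f)\ge\lambda_2(f)\ge\cdots$ be the eigenvalues of $\Sigma_f=\mathbb E[f(X)\otimes f(X)]$. Define

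$$\mathcal S_n(f)=\sum_{k\ge1}\min\{\lambda_k(f),1/n\},\qquad
\mathcal O_n(f)=\int_0^1\min_{g\in\mathcal G}\Big\{\|f(\cdot,t)-g\|^2+\frac{\ell(g)}n\Big\}dt.$$

The first quantity is unavoidable, even for a rule designed with knowledge of $f^\circ$.

**Theorem 3.1.** *For every $P_X$ and every bounded $f^\circ$,*

$$\sup_{\xi\in\mathcal E}\ \inf_{\hat f\ \text{time-blind}}R(\hat f,f^\circ)\ge\frac1{48}\sum_{k\ge1}\min\{\lambda_k(f^\circ),\sigma^2/n\}.$$

Up to logarithms, it is also the only term that has to be added to the benchmark bound.

**Theorem 3.2.** *There are constants $\Lambda$ and $C$, depending only on $F,\sigma,\kappa$, such that for every $P_X$, every $\|f^\circ\|_\infty\le F$, every error law in $\mathcal E$ and every dictionary satisfying (2),*

$$R(\hat f_n,f^\circ)\le C\,\mathcal O_n(f^\circ)+C\{\mathcal S_n(f^\circ)+1/n\}\log^4n.$$

*The benchmark satisfies $R(\tilde f_n,f^\circ)\le C\,\mathcal O_n(f^\circ)$.*

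We now turn to Besov classes. Let $0<p,q\le\infty$, $\boldsymbol\beta\in(0,\infty)^{d+1}$ and $r=\lfloor\max_i\beta_i\rfloor+1$. Let $\Delta_v^rf$ be the $r$th difference with step $v$, set to zero where it leaves $[0,1]^{d+1}$. Put

$$\omega_j(f)=\sup_{|v_i|\le2^{-j/\beta_i}}\|\Delta^r_vf\|_p,\qquad
\|f\|_{B^{\boldsymbol\beta}_{p,q}}=\|f\|_p+\big\|(2^j\omega_j(f))_{j\ge0}\big\|_{\ell^q}.$$

We consider $\mathcal F=\{f:\|f\|_{B^{\boldsymbol\beta}_{p,q}}\le1,\ \|f\|_\infty\le F\}$. Write

$$s=\Big(\sum_{i=1}^d\frac1{\beta_i}\Big)^{-1},\qquad b=\beta_{d+1},\qquad\tilde\beta=\frac{sb}{s+b},\qquad\delta=\Big(\frac1p-\frac12\Big)_+.$$

Thus $s$ is the aggregate smoothness in the predictors, $b$ is the smoothness in time, and $\delta$ measures spatial inhomogeneity. Finally, set

$$\theta(z)=1-\delta\min\{1/z,p\},\qquad\rho=(s\vee b)\,\theta(s\wedge b),\qquad\varepsilon_n(z)=n^{-2z/(2z+1)}.$$

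**Theorem 3.3.** *Suppose that $\tilde\beta>\delta$ and that $P_X$ is uniform. Use the network dictionary with $C_0$ sufficiently large. The following hold for all large $n$.*

*(a) Uniformly over $f^\circ\in\mathcal F$ and $\xi\in\mathcal E$,*

$$R(\hat f_n,f^\circ)\lesssim\varepsilon_n(s\wedge\rho)\log^4n,\qquad R(\tilde f_n,f^\circ)\lesssim\varepsilon_n(s)\log^3n.$$

*This part requires only that $P_X$ have a bounded density.*

*(b) Every estimator has maximal risk $\gtrsim\varepsilon_n(s)$ over $\mathcal F\times\mathcal E$. Every estimator that is time-blind after projection onto some $V$ has maximal risk $\gtrsim\varepsilon_n(s\wedge\rho)$. The subspace may depend on $n$ and may equal $H$.*

*(c) There is a single Gaussian law in $\mathcal E$, independent of $n$, under which every time-blind estimator has maximal risk $\gtrsim\varepsilon_n(s\wedge\rho)/\log^4n$ over $\mathcal F$.*

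The unrestricted rate $\varepsilon_n(s)$ follows from classical scalar arguments and is included for comparison. The theorem shows that ignoring the time axis costs a power of $n$ exactly when

$$p<2\quad\text{and}\quad b<s/\theta(s).$$

The estimator $\hat f_n$ adapts to $p$, $q$ and $\boldsymbol\beta$, because $C_0$ depends only on $d$ and an upper bound for $r$. Moreover,

$$\rho\ge(s\vee b)\Big(1-\frac\delta{s\wedge b}\Big)>(s\vee b)\Big(1-\frac{\tilde\beta}{s\wedge b}\Big)=\tilde\beta.$$

Under (1), its rate is therefore polynomially faster than the rate established for FOS-DNN.

Our last result concerns principal components. Let $\phi_k$ be the eigenfunctions of the population covariance of $Y$. Call $\hat f=\sum_k\hat g_k\phi_k$ *scorewise* if each $\hat g_k$ depends only on $k$, the mean and covariance of $Y$, and the sample $(X_i,\langle Y_i,\phi_k\rangle)_{i\le n}$. Any regression method may be used for each score.

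**Theorem 3.4.** *In the setting of Theorem 3.3, let $p<2$ and $b\ge s$. Every scorewise estimator has maximal risk $\gtrsim\varepsilon_n(s\,\theta(b))$ over $\mathcal F\times\mathcal E$. If $b>s$, then $s\,\theta(b)<s\wedge\rho$.*

Principal components are often rotated for interpretation, and rotation can also identify sparse factors (Rohe and Zeng, 2023). Theorems 3.3 and 3.4 show that the choice of response directions can change the regression rate as well.

## 4. Examples

**A moving onset.** Let $X$ be uniform and $f^\circ(x,t)=1\{t\ge x_1\}$. The kernel of $\Sigma_{f^\circ}$ is $\min(t,t')$, so $\lambda_k\approx k^{-2}$ and $\mathcal S_n\approx n^{-1/2}$. Each time slice is the indicator of a box, so (11) below gives $\mathcal O_n\lesssim n^{-1}\log^3n$. At this one surface, up to logarithms, the worst-case time-blind rate is $n^{-1/2}$, while the benchmark attains $n^{-1}$.

**Independent errors on a grid.** Suppose the curves are observed and predicted at $T\ge2$ common time points, with independent $N(0,\sigma^2)$ errors. This is the simulation design of Takeshita and Terada. Take $H=\mathbb R^T$ with the normalized inner product, so that $\Gamma=(\sigma^2/T)I$. Lemma A.1 gives the lower bound $\frac1{24}\sum_{k\le T}\min(\lambda_k,\sigma^2/n)$ for this particular error law.

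**Four different exponents.** For $d=1$, $p=1$ and $s=2$, the table lists the exponent $a$ in the rate $n^{-a}$.

| $b$ | FOS-DNN bound | Scorewise (at most) | Time-blind minimax | Unrestricted minimax |
|---|---|---|---|---|
| $2$ | $2/3$ | $3/4$ | $3/4$ | $4/5$ |
| $5/2$ | $20/29$ | $16/21$ | $15/19$ | $4/5$ |
| $3$ | $12/17$ | $10/13$ | $4/5$ | $4/5$ |

## 5. Discussion

A method that sees only inner products can still adapt to irregularities that move over time. To do so it must learn the relevant directions in the response space, and the singular values of the surface measure the cost of learning them.

Several questions remain. Our bounds match only up to logarithms. The estimator minimizes over an exponentially large dictionary, and we do not give an efficient algorithm. Theorem 3.4 concerns population principal components, whereas empirical components are covered by Theorem 3.3. Finally, the least favorable errors are rough in time. The time-blind rate under a prescribed Hölder regularity of the errors is not determined here.

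## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

The key lemma applies the Cramér–Rao inequality along plane rotations, as Wahl (2021) does for principal subspaces.

**Lemma A.1.** *Let $f$ be a bounded $H$-valued regression function, and let $\xi$ be centered Gaussian. Suppose that $\Gamma e=\mu e$ for all $e$ in a subspace $E$ of dimension $2\le T<\infty$, where $\mu>0$. Then every time-blind estimator satisfies*

$$R(\hat f,f)\ge\frac1{24}\sum_{k=1}^T\min\{\lambda_k(\Pi_Ef),\mu T/n\}.$$

*Proof.* We may assume the risk is finite. Choose an orthonormal basis $(e_k)$ of $E$ such that the functions $f_k=f_{e_k}$ are orthogonal, with $\|f_k\|^2=\lambda_k:=\lambda_k(\Pi_Ef)$. Put $m=\mathbb E_f\hat f$ and $m_k=m_{e_k}$.

For $k<l$, let $U_\alpha$ be the rotation by angle $\alpha$ in the plane of $e_k$ and $e_l$. Its derivative at zero is $A_{kl}y=\langle y,e_k\rangle e_l-\langle y,e_l\rangle e_k$. The rotation preserves both the error law and the Gram matrix, so $\mathbb E_{U_\alpha f}\hat f=U_\alpha m$.

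The likelihood ratio of $U_\alpha f$ to $f$ is

$$\exp\Big\{\frac1\mu\sum_i\Big(\langle\xi_i,\zeta_i\rangle-\tfrac12|\zeta_i|^2\Big)\Big\},\qquad\zeta_i=(U_\alpha-I)f(X_i)\in E.$$

Since $f$ is bounded, this ratio is differentiable in $L^2$ at zero, with derivative $Z_{kl}=\mu^{-1}\sum_i\langle\xi_i,A_{kl}f(X_i)\rangle$. Hence

$$\mathbb E[(\hat f-m)Z_{kl}]=A_{kl}m.$$

The functions $A_{kl}f=f_ke_l-f_le_k$ are mutually orthogonal. The $Z_{kl}$ are therefore uncorrelated, with variances $n(\lambda_k+\lambda_l)/\mu\le2n\lambda_k/\mu$. Also $\|A_{kl}m\|\ge\|m_k\|$. Bessel's inequality gives

$$\mathbb E\|\hat f-m\|^2\ge\sum_{k:\lambda_k>0}\frac{\mu(T-k)}{2n\lambda_k}\|m_k\|^2.$$

The squared bias is at least $\sum_k(\|m_k\|-\sqrt{\lambda_k})^2$. Put $\nu=\mu T/(4n)$, keep the indices $k\le T/2$, and minimize over each $\|m_k\|$. This yields

$$R(\hat f,f)\ge\sum_{k\le T/2}\frac{\lambda_k\nu}{\lambda_k+\nu}\ge\frac18\sum_{k\le T/2}\min\{\lambda_k,\mu T/n\}.$$

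The terms decrease in $k$, and $\lfloor T/2\rfloor\ge T/3$. ∎

*Proof of Theorem 3.1.* Choose continuous functions $\chi_T$ on $\mathbb R$, supported in $[0,1]$, with unit $L^2$ norm, $\chi_T^2\le2$, and $\chi_T\to1$ in $H$. Let $E_T$ be spanned by $\sqrt T\chi_T(T\cdot-k)$ for $0\le k<T$. The Gaussian law with covariance $\sigma^2\Pi_{E_T}/(2T)$ belongs to $\mathcal E$.

In operator norm, $\Pi_{E_T}$ is within $2|\chi_T-1|$ of the projection onto step functions on the same grid. Thus $\|\Pi_{E_T}f^\circ-f^\circ\|\to0$, and each eigenvalue converges. Apply Lemma A.1 and Fatou's lemma. ∎

### A.2. Proof of Theorem 3.2

Write $f=f^\circ$ and $\xi_u=(\langle\xi_i,u\rangle)_{i\le n}$. In this subsection and the next, constants depend only on $F,\sigma,\kappa$. The following lemma is proved in Section A.3. Its essential feature is that $\ell(g)$ never multiplies $|u|^2$.

**Lemma A.2.** *For each $g\in\mathcal G$, let $a_g\in\mathbb R^n$ be a function of the predictors. With probability at least $1-C/n$, the following hold for all $g\in\mathcal G$ and $u\in H$:*

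$$\langle a_g,\xi_u\rangle_n^2\lesssim\|a_g\|_n^2\,\frac{\ell(g)\hat v(u)+|u|^2}n,\tag{4}$$

$$\|f_u\|^2\lesssim\|f_u\|_n^2+\frac{|u|^2\log^3n}n,\tag{5}$$

$$\|g-f_u\|^2\lesssim\|g-f_u\|_n^2+\frac{\ell(g)+(1+|u|^2)\log^3n}n.\tag{6}$$

Let $K$ be the number of eigenvalues of $\Sigma_f$ exceeding $1/n$. Let $E$ be the span of their eigenfunctions, and put $f^\flat=\Pi_Ef$. Then

$$K/n+\|f-f^\flat\|^2=\mathcal S_n(f).$$

By duality, (3) gives $|f_\tau(x)|^2\le\sum_g\pi_gg(x)^2\le F^2$. It also shows that $B_\tau=(I-\sum_g\pi_gu_g\otimes u_g)^{1/2}$ is well defined and has norm at most one. Define

$$\begin{aligned}D_\tau(x)&=|f(x)|^2-2\langle f(x),f_\tau(x)\rangle+\sum_g\pi_gg(x)^2\\&=\sum_g\pi_g\{g(x)-f_{u_g}(x)\}^2+|B_\tau f(x)|^2.\end{aligned}\tag{7}$$

The first expression shows that $D_\tau(x)\ge|f_\tau(x)-f(x)|^2$.

Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto $\{(f_u(X_i))_i:u\in E\}$, and let $Q^\perp=I-Q$. These matrices also act on $H^n$. We have $\operatorname{rank}Q\le K$ and $Q^\perp f^\flat=0$. Put

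$$Z=\|Q\xi\|_n^2+\|f-f^\flat\|_n^2+\|f-f^\flat\|^2.$$

Since $\operatorname{tr}\Gamma\le\sigma^2$, we have $\mathbb EZ\lesssim\mathcal S_n(f)$. We work on the event of Lemma A.2 with $a_g=Q^\perp(g(X_i))_i$ and proceed in three steps.

**(I) From population loss to empirical loss.** We claim that every $\tau$ satisfies

$$P_XD_\tau\lesssim P_nD_\tau+\operatorname{pen}(\tau)+Z+(K+1)n^{-1}\log^3n.\tag{8}$$

For the sum in the second line of (7), multiply (6) by $\pi_g$ and add. For the remaining term, write $\Pi_EB_\tau^2\Pi_E=\sum_{k\le K}w_k\otimes w_k$ with $|w_k|\le1$. Applying (5) to each $w_k$ gives

$$\|B_\tau f^\flat\|^2\lesssim\|B_\tau f^\flat\|_n^2+Kn^{-1}\log^3n.$$

By the triangle inequality, we may replace $f^\flat$ by $f$ on both sides after adding $Z$ on the right. This proves (8).

**(II) The error term.** Decompose

$$\langle\xi,f_\tau\rangle_n-\langle Q\xi,f\rangle_n=\langle Q\xi,f_\tau-f\rangle_n+\sum_g\pi_g\langle a_g,\xi_{u_g}\rangle_n.$$

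The first term on the right is at most $(Z\,P_nD_\tau)^{1/2}$ in absolute value. By (4) and the Cauchy–Schwarz inequality, the second is at most $C\{\operatorname{pen}(\tau)\sum_g\pi_g\|a_g\|_n^2\}^{1/2}$ in absolute value. By (3) and (7),

$$\sum_g\pi_g\|a_g\|_n^2\le2\sum_g\pi_g\|g-f_{u_g}\|_n^2+2\|Q^\perp f\|_n^2\le2P_nD_\tau+2Z.$$

Consequently, for a constant $C_2$ that does not depend on $\Lambda$,

$$2\big|\langle\xi,f_\tau\rangle_n-\langle Q\xi,f\rangle_n\big|\le\tfrac12P_nD_\tau+C_2\operatorname{pen}(\tau)+C_2Z.$$

Now

$$\operatorname{crit}(\tau)+\|f\|_n^2=P_nD_\tau-2\langle\xi,f_\tau\rangle_n+\Lambda\operatorname{pen}(\tau),$$

and $\langle Q\xi,f\rangle_n$ does not depend on $\tau$. Fix $\Lambda\ge2C_2$. Comparing $\hat\tau$ with any surrogate axis $\tau^*$ gives

$$P_nD_{\hat\tau}+\operatorname{pen}(\hat\tau)\lesssim P_nD_{\tau^*}+\operatorname{pen}(\tau^*)+Z.\tag{9}$$

**(III) A comparison axis.** Let $g_t$ be the first minimizer in the definition of $\mathcal O_n(f)$, for a fixed ordering of $\mathcal G$. Put $h(x,t)=g_t(x)$ and $I_g=\{t:g_t=g\}$. Let $\pi_g$ be the measure of $I_g$.

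The partition $(I_g)$ itself may incur a large penalty, so we compress it separately at each level of complexity. For integers $0\le m\le\log_2n$, set

$$J_m=\{t:2^m\le\ell(g_t)<2^{m+1}\},\qquad V_m=\{1_{J_m}e:e\in E\},\qquad V=\bigoplus_mV_m.$$

By (2), the sets $J_m$ partition $[0,1]$. Hence $E\subset V$ and $\dim V\le K(1+\log_2n)$. Define $\tau^*$ by $u_g=\Pi_V1_{I_g}/\pi_g$, with $u_g=0$ when $\pi_g=0$.

If $I_g\subset J_m$ and $\pi_g>0$, then $\langle y,u_g\rangle$ is the average of $\Pi_{V_m}y$ over $I_g$. Jensen's inequality gives

$$\sum_{g:I_g\subset J_m}\pi_g\langle y,u_g\rangle^2\le|\Pi_{V_m}y|^2\le\int_{J_m}y(t)^2dt.\tag{10}$$

Summing over $m$ proves (3). Summing (3) over an orthonormal basis of $V$ gives $\sum_g\pi_g|u_g|^2\le\dim V$. Since $\mathbb EY(t)^2\le F^2+\sigma^2$, (10) also gives

$$\mathbb E\sum_g\pi_g\ell(g)\hat v(u_g)\le2(F^2+\sigma^2)\int_0^1\ell(g_t)\,dt.$$

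Finally, $f_{\tau^*}=\Pi_Vh$ and $\sum_g\pi_gg(x)^2=|h(x)|^2$. Thus, pointwise in $x$,

$$D_{\tau^*}=|h-\Pi_Vf|^2+|f-\Pi_Vf|^2\le2|h-f|^2+3|f-f^\flat|^2.$$

The axis $\tau^*$ is nonrandom, so

$$\mathbb E\{P_nD_{\tau^*}+\operatorname{pen}(\tau^*)\}\lesssim\mathcal O_n(f)+\mathcal S_n(f)\log^4n.$$

Combine this with (8) and (9). Outside the event of Lemma A.2, the loss is at most $4F^2$. This proves the bound for $\hat f_n$.

For completeness, we recall Barron's argument for the benchmark. Fix $t$. Averaging over shrinking intervals in (1) and applying Fatou's lemma shows that $\xi(t)$ has variance proxy $\kappa^2\sigma^2$. Put $d_g=g-f(\cdot,t)$ and $L_g=d_g(X)^2-2\xi(t)d_g(X)$. Choose $\Lambda$ so that also $\Lambda\ge4\max(F^2,\kappa^2\sigma^2)$. Then

$$\mathbb E[e^{-L_g/\Lambda}\mid X]\le e^{-d_g(X)^2/(2\Lambda)}\le1-d_g(X)^2/(4\Lambda).$$

By independence and (2),

$$\mathbb E\sum_g\exp\Big\{\frac n\Lambda\Big(\frac{\|d_g\|^2}4-P_nL_g\Big)-\ell(g)\Big\}\le1.$$

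Keep only the selected $g$ and apply Jensen's inequality. This gives

$$\tfrac14\mathbb E\|\tilde f_n(\cdot,t)-f(\cdot,t)\|^2\le\mathbb E\min_g\{P_nL_g+\Lambda\ell(g)/n\}\le\min_g\{\|d_g\|^2+\Lambda\ell(g)/n\}.$$

Integration over $t$ completes the proof. ∎

### A.3. Proof of Lemma A.2

*Proof of (4).* We first use the Gaussian linearization of Hsu, Kakade and Zhang (2012). Condition on the predictors, fix $g$ with $a_g\ne0$, and write $\ell=\ell(g)$. The variable $\zeta=\sum_ia_{g,i}\xi_i/(\sqrt n\|a_g\|_n)$ satisfies the exponential bound in (1).

Let $A=(\ell\Gamma+\sigma^2I)^{-1/2}$. The eigenvalues $\nu_k$ of $A\Gamma A$ satisfy $\nu_k\le1/\ell$ and $\sum_k\nu_k\le1$. For a standard Gaussian vector $N$, we have $e^{\eta|z|^2}=\mathbb Ee^{\sqrt{2\eta}\langle N,z\rangle}$. Applying this in finitely many eigendirections and passing to the limit gives

$$\mathbb E\exp\Big(\frac{\ell|A\zeta|^2}{4\kappa^2}\Big)\le\prod_k(1-\ell\nu_k/2)^{-1/2}\le e^{\ell/2}.$$

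Hence $|A\zeta|^2\le6\kappa^2$ with probability at least $1-e^{-\ell}$. On this event, for all $u$,

$$\langle\zeta,u\rangle^2\le6\kappa^2\{\ell\langle\Gamma u,u\rangle+\sigma^2|u|^2\}.$$

By (2), this holds for all $g$ with probability at least $1-1/n$. Since $\ell\le n$, it remains to show that $\langle\Gamma u,u\rangle\lesssim\hat v(u)+|u|^2/n$ for all $u$.

We use the small-ball method of Mendelson (2015). By homogeneity, assume $\langle\Gamma u,u\rangle=1$. Let $\chi(z)=|z|\wedge1$, and let $\xi'$ be an independent copy of $\xi$. The variable $\langle\xi-\xi',u\rangle$ has variance 2 and a bounded fourth moment. The Paley–Zygmund inequality gives $\mathbb E\chi(\langle\xi-\xi',u\rangle)\ge2c_0$ for some $c_0=c_0(\kappa)>0$. Because $\chi(z-z')\le\chi(a+z)+\chi(a+z')$ for every $a$, conditioning on $X$ gives $\mathbb E\chi(\langle Y,u\rangle)\ge c_0$.

By symmetrization and contraction,

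$$\mathbb E\sup_{|u|\le c_1\sqrt n}\big\{\mathbb E\chi(\langle Y,u\rangle)-P_n\chi(\langle Y,u\rangle)\big\}\le2c_1\sqrt{F^2+\sigma^2}.$$

Choose $c_1$ so that the right side equals $c_0/4$. By the bounded differences inequality, the supremum is at most $c_0/2$ with probability at least $1-e^{-nc_0^2/8}$. On this event, every $u$ with $\langle\Gamma u,u\rangle=1$ satisfies either $|u|^2/n>c_1^2$ or $\hat v(u)\ge c_0^2/4$. This proves (4).

*Proof of (5) and (6).* We use the following consequence of Theorem 1 of Srebro, Sridharan and Tewari (2010). Let $\phi(z,y)\ge0$ have a 2-Lipschitz derivative in $z$. Suppose it is bounded by $b_0$ on a class of predictors with worst-case Rademacher complexity $\mathfrak R$. Then, with probability at least $1-e^{-x}$, uniformly over the class,

$$\mathbb E\phi\le2P_n\phi+C(\mathfrak R^2\log^3n+b_0x/n).$$

For the class $\{f_u:|u|\le U\}$ we have $\mathfrak R\le FU/\sqrt n$. Taking $\phi=z^2$, $U=1$ and $x=\log n$ proves (5) by homogeneity.

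For (6), we split the squared loss into a bounded part and a part that does not involve $g$:

$$\phi_1(z,y)=\frac{(z-y)^2}{1+(z-y)^2},\qquad\phi_2(z)=(|z|-F)_+^2.$$

Both have 2-Lipschitz derivatives. For $|y|\le F$,

$$\tfrac12(\phi_1+\phi_2)\le(z-y)^2\le17F^2(\phi_1+\phi_2).$$

The second inequality follows from $\phi_1$ when $|z-y|\le4F$. Otherwise it follows from $|z|-F\ge|z-y|/2$.

Let $U$ range over the powers of two in $[1,2\sqrt n]$. Apply the cited bound to $\phi_1$ with $y=g(X)$, $b_0=1$ and $x=2\ell(g)$. Apply it to $\phi_2$ with $b_0=F^2U^2$ and $x=2\log n$. The total failure probability is at most $2/n$. Adding the two bounds proves (6) for $|u|\le\sqrt n$.

For $|u|>\sqrt n$, (6) follows from (5) and the triangle inequality, because $\|g\|_\infty^2\le F^2|u|^2/n$. ∎

### A.4. Proof of Theorem 3.3(a)

By Theorem 3.2, it suffices to prove the next lemma. Singular-value estimates of this type go back to Birman and Solomyak (1977) and Temlyakov (1989). We give a direct proof that includes the boundedness constraint and the case $p<1$.

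**Lemma A.3.** *Uniformly over $f\in\mathcal F$, we have $\mathcal S_n(f)\lesssim\varepsilon_n(\rho)$ and $\mathcal O_n(f)\lesssim\varepsilon_n(s)\log^3n$.*

*Proof.* The case $p>2$ follows from $p=2$ by inclusion, so assume $p\le2$. Since the design density is bounded, it suffices to measure approximation errors in the Lebesgue norm.

Partition $[0,1]^{d+1}$ into boxes with sides $2^{-\lceil j/\beta_i\rceil}$. There are $M_j\approx2^{j/s}$ predictor cells and $T_j\approx2^{j/b}$ time cells. On each box, let $f_j$ be a best $L^p$ approximation to $f$ of degree less than $r$ in each coordinate.

Whitney's inequality for $0<p<\infty$ (see DeVore and Sharpley, 1993), after an affine change of variables, states that on a box $G$,

$$\int_G|f-f_j|^p\lesssim\frac1{\operatorname{vol}G}\int_{G-G}\int_{\{z:\,z,\,z+rv\in G\}}|\Delta_v^rf(z)|^p\,dz\,dv.$$

Summing over the boxes gives $\|f-f_j\|_p\lesssim\omega_j(f)\le2^{-j}$. Equivalence of norms for polynomials on each box gives $\|f_j\|_\infty\lesssim1$. With $d_j=f_j-f_{j-1}$, we obtain

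$$\|f-f_j\|_2\lesssim2^{-jp/2},\qquad\|d_j\|_p\lesssim2^{-j},\qquad\|d_j\|_\infty\lesssim1.$$

*Singular values.* Fix $J$ and put $K=2^{J/(s\vee b)}$. The surface $f_J$ has rank $O(M_J\wedge T_J)=O(K)$ and error $O(2^{-Jp/2})$.

We construct a second approximation. Expand $d_j$ in an orthonormal tensor basis of polynomials supported on single cells. Its coefficient matrix has entrywise $\ell^p$ norm

$$\lesssim(M_jT_j)^\delta2^{-j}\approx2^{-j(1-\delta/\tilde\beta)}.$$

The same bound holds for the $\ell^p$ norm of the vector of Euclidean row norms.

For $j>J$, keep the $K_j=\lfloor K2^{-\eta(j-J)}\rfloor$ largest rows, where $\eta>0$ and $\eta\delta<1-\delta/\tilde\beta$. Removing the $k$ largest entries of a vector leaves $\ell^2$ norm at most $(k+1)^{-\delta}$ times its $\ell^p$ norm. Adding the retained rows to $f_J$ therefore gives rank $O(K)$ and error

$$\lesssim K^{-\delta}\sum_{j>J}2^{\eta\delta(j-J)}2^{-j(1-\delta/\tilde\beta)}\lesssim2^{-J\{1-\delta/(s\wedge b)\}}.$$

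Since $p/2=1-p\delta$, the better of the two errors is $O(2^{-J\theta(s\wedge b)})=O(K^{-\rho})$. The smallest squared error at rank $k$ is $\sum_{l>k}\lambda_l(f)$. Hence $\mathcal S_n(f)\lesssim K/n+K^{-2\rho}$. Choose $K\approx n^{1/(2\rho+1)}$.

*Time slices.* Call a function of the form

$$c\,1_G(x)\prod_i\{(x_i-a_i)/l_i\}^{\alpha_i}$$

an *atom* if $G=\prod_i[a_i,a_i+l_i]\subset[0,1]^d$ has volume at least $n^{-2}$, $|c|\le n$, and the $\alpha_i$ are integers with $0\le\alpha_i<r$. If $h$ is a sum of $m\ge1$ atoms, then

$$\min_{g\in\mathcal G}\{\|f(\cdot,t)-g\|^2+\ell(g)/n\}\lesssim\|f(\cdot,t)-h\|_2^2+mn^{-1}\log^3n.\tag{11}$$

This is immediate if $C_1m\log^3n>n$, because the left side is bounded. Otherwise, clip the local coordinates to $[0,1]$ and replace each interval indicator by a trapezoid with ramps of width $n^{-7}$. Both operations are exact ReLU computations. A product of boundedly many numbers in $[0,1]$ can be computed to accuracy $n^{-4}$ with depth and size $O(\log n)$ and bounded weights (Yarotsky, 2017; Schmidt-Hieber, 2020).

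Each atom is thus approximated to $L^2$ accuracy $O(n^{-2})$. Place the $m$ networks in parallel, add their outputs, pad with identity layers and clip. For large $C_0$, the result lies in the class covered by $\mathcal G_m$. This proves (11).

Now choose $2^J\approx n^{s/(2s+1)}$ and $2^{J'}\approx n^s$. Since $s>\delta$,

$$\|f-f_{J'}\|_2^2\lesssim n^{-sp}\le\varepsilon_n(s).$$

Let $c_{jl}(t)$ be the coefficients of $d_j(\cdot,t)$ in the orthonormal cellwise polynomial basis in $x$. Then $\int\sum_l|c_{jl}(t)|^pdt\lesssim M_j^{p\delta}2^{-jp}$, so

$$e_j^2:=\int\sum_l\min\{c_{jl}(t)^2,1/n\}\,dt\lesssim n^{-p\delta}2^{-jp(1-\delta/s)}\approx\varepsilon_n(s)\,2^{-(j-J)p(1-\delta/s)}.$$

At time $t$, keep $f_J(\cdot,t)$ and the terms with $J<j\le J'$ and $c_{jl}(t)^2>1/n$. The resulting surface has $L^2$ error at most $\|f-f_{J'}\|_2+\sum_{j>J}e_j\lesssim\varepsilon_n(s)^{1/2}$. Its slice at $t$ is a sum of $m(t)$ atoms, where

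$$\int_0^1m(t)\,dt\lesssim M_J+n\sum_{j>J}e_j^2\lesssim n\,\varepsilon_n(s).$$

Integrating (11) completes the proof. ∎

### A.5. Proof of Theorem 3.3(b) and (c)

*Test surfaces.* Choose $\psi\in C^r(\mathbb R)$, supported in $[0,1]$ and of integral zero, such that the functions $\psi_{ik}=2^{i/2}\psi(2^i\cdot-k)$, for $i\ge0$ and $0\le k<2^i$, are orthonormal. A dyadic dilate of a smooth compactly supported wavelet has these properties (Daubechies, 1992).

Fix a large $j$, and write $M=M_j$ and $T=T_j$. Both are powers of two. Let $\varphi_1,\dots,\varphi_M$ be the normalized tensor products of $\psi$ on the predictor cells. Let $\psi_1,\dots,\psi_T$ be its normalized copies on the time cells, and let $E$ be their span.

For $\Theta\in\{0,\pm1\}^{M\times T}$ with a fraction $\varrho$ of nonzero entries, put

$$f=h(MT)^{-1/2}\sum_{l,k}\Theta_{lk}\varphi_l(x)\psi_k(t).$$

Then

$$\|f\|^2=h^2\varrho,\qquad\|f\|_\infty\lesssim h,\qquad\|f\|_{B^{\boldsymbol\beta}_{p,q}}\lesssim2^jh\varrho^{1/p}.\tag{12}$$

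To verify the last bound, note that $\Delta^r_vf$ is supported on a set of measure at most $(r+1)\varrho$. Bounding it by the supremum of $f$ or of its $r$th directional derivative gives

$$\omega_k(f)\lesssim h\varrho^{1/p}\min\{1,2^{-(k-j)r/\max_i\beta_i}\}.$$

Since $r>\max_i\beta_i$, the resulting bounds on $2^k\omega_k(f)$ decay geometrically on both sides of $k=j$. The same argument applies with $T=1$, that is, with the single time profile $\psi$.

We also use a form of Assouad's lemma. Consider scalar regression with regression function $\alpha\sum_l\epsilon_l\varphi_l$, independent uniform signs $\epsilon_l$, and $N(0,v)$ errors. Changing one sign gives Kullback–Leibler divergence $2n\alpha^2/v$. Apply the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6) to each sign. The Bayes risk is then at least

$$\tfrac14M\alpha^2\exp(-2n\alpha^2/v).\tag{13}$$

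*The bound for all estimators.* With independent standard normal $N_{ik}$, define

$$\xi^*=c\sum_{i\ge0}(i+1)^{-2}2^{-i/2}\sum_kN_{ik}\psi_{ik}.$$

The series converges uniformly almost surely, because $\mathbb E\max_k|N_{ik}|\lesssim\sqrt{i+1}$. Its law belongs to $\mathcal E$ for small $c$.

Take $f=\alpha\sum_l\epsilon_l\varphi_l(x)\psi(t)$ with $\alpha=c'2^{-j}M^{-1/2}$ and $M\approx n^{1/(2s+1)}$. By (12), $f\in\mathcal F$ for small $c'$. Under $\xi^*$, the pairs $(X_i,\langle Y_i,\psi\rangle)$ are sufficient for the signs. Since $\alpha^2\approx1/n$, (13) gives the lower bound $\varepsilon_n(s)$. This settles (b) and (c) for $p\ge2$, where $\rho\ge s$. From now on, let $p<2$.

*Surfaces with a flat spectrum.* Let $(N,z)$ be either $(M,s)$ or $(T,b)$. Choose a power of two $m\le N$ with $m\approx\max(1,N2^{-jp})$. Let $\mathsf W_N$ be the block diagonal $N\times N$ matrix whose blocks are $m\times m$ Hadamard matrices. Its rows are orthogonal, and so are its columns. Each row and column has a fraction

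$$\varrho=m/N\approx2^{-j\min(1/z,p)}$$

of nonzero entries.

Suppose $\Theta$ is assembled from rows or from columns of $\mathsf W_N$, and take $h=c'2^{-j}\varrho^{-1/p}$. Then $h\lesssim c'$. For small $c'$, (12) gives

$$f\in\mathcal F,\qquad\|f\|^2\approx2^{-2j}\varrho^{-2\delta}\approx2^{-2j\theta(z)}.\tag{14}$$

If $s\le b$, then $M\ge T$, and we let $\Theta$ consist of $T$ columns of $\mathsf W_M$. If $s>b$, then $M\le T$ for large $j$. In that case we divide the rows of $\mathsf W_T$ into $T/M$ groups of $M$ rows and use each group as a matrix $\Theta$.

In both cases we obtain a finite family in $\mathcal F$ with two properties. Each member has $K=M\wedge T$ equal nonzero eigenvalues, whose sum is a common value $e^2\approx K^{-2\rho}$. The average of $\Sigma_f$ over the family is $(e^2/T)\Pi_E$. Choose $j$ so that $K\approx n^{1/(2\rho+1)}$. Then $e^2\approx\varepsilon_n(\rho)$, and each nonzero eigenvalue is of order $1/n$.

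Under $\xi^*$, the subspace $E$ satisfies the hypothesis of Lemma A.1 with $\mu T\approx\log^{-4}n$. Together with the bound $\varepsilon_n(s)$, this proves (c).

*An arbitrary projection.* Choose an orthonormal basis $(e_k)$ of $E$ that diagonalizes $\Pi_E\Pi_V\Pi_E$. The vectors $\Pi_Ve_k$ are then orthogonal. Put $c_k=|\Pi_Ve_k|$ and $\mathcal K=\{k:c_k^2\ge1/2\}$. Since the estimator takes values in $V$,

$$R(\hat f,f)=\mathbb E\|\hat f-\Pi_Vf\|^2+\|f-\Pi_Vf\|^2.$$

If $\#\mathcal K\le T/2$, the average of the last term over the family is $(e^2/T)\sum_k(1-c_k^2)\ge e^2/4$.

Otherwise, take

$$\xi=\sqrt\mu\sum_{k\in\mathcal K}N_ke_k/c_k,\qquad\mu=\frac{\sigma^2}{2T\|\psi\|_\infty^2},$$

with independent standard normal $N_k$. Its variance at $t$ is at most $2\mu\sum_k\psi_k(t)^2\le\sigma^2$, so its law belongs to $\mathcal E$. The projected error $\Pi_V\xi$ has covariance $\mu\Pi_{E'}$, where $E'$ is spanned by $\Pi_Ve_k$ for $k\in\mathcal K$. Moreover, $\mu\dim E'\gtrsim1$.

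The average of $\|\Pi_{E'}f\|^2$ over the family is $(e^2/T)\sum_{k\in\mathcal K}c_k^2\ge e^2/4$. Choose a member attaining at least this value. All eigenvalues $\lambda_k(\Pi_{E'}f)$ are at most $\lambda_1(f)\lesssim1/n$. Lemma A.1, applied to the projected data, gives risk $\gtrsim e^2$. This proves (b). ∎

### A.6. Proof of Theorem 3.4

We keep the notation of Section A.5. Since $b\ge s$, we have $M\ge T$. Form $\Theta$ by stacking $M/T$ copies of $\mathsf W_T$ and multiplying row $l$ by a sign $\epsilon_l$. By (14), this gives surfaces

$$f_\epsilon=\alpha\sum_{l=1}^M\epsilon_l\varphi_l(x)w_{k(l)}(t)\in\mathcal F,\qquad M\alpha^2\approx M^{-2s\theta(b)}.$$

Here $w_1,\dots,w_T$ is an orthonormal basis of $E$, and each element is used $M/T$ times. For every $\epsilon$, the curve $f_\epsilon(X)$ has mean zero and covariance $(M\alpha^2/T)\Pi_E$. Choose $j$ so that $\alpha^2\approx1/n$.

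Let $(\phi_k)$ be the normalized Hadamard transform of $(w_k)$, so that $\langle w_l,\phi_k\rangle=\pm T^{-1/2}$. Let $\xi$ have independent centered Gaussian coordinates in this basis, with distinct variances in $[\mu/2,\mu]$, where $\mu=\sigma^2/(2T\|\psi\|_\infty^2)$. Its law belongs to $\mathcal E$.

The mean and covariance of $Y$ do not depend on $\epsilon$. The nonzero eigenvalues of the covariance are simple, with eigenfunctions $\phi_k$. The $k$th score has regression function $\alpha T^{-1/2}\sum_l\pm\epsilon_l\varphi_l$, where the signs $\pm$ are fixed, and its error variance is of order $1/T$. By (13), its Bayes risk under uniform $\epsilon$ is $\gtrsim M\alpha^2/T$. Adding the $T$ scores gives the lower bound $M\alpha^2\approx\varepsilon_n(s\,\theta(b))$.

Finally, let $b>s$. Then $\rho=b\,\theta(s)$, and $s\,\theta(b)<s$ because $\delta>0$. If $\theta(b)=p/2$, then $\rho\ge bp/2>s\,\theta(b)$. Otherwise,

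$$\rho-s\,\theta(b)\ge b(1-\delta/s)-s(1-\delta/b)=(b-s)(1-\delta/\tilde\beta)>0.\qquad∎$$
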